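# The law of the iterated logarithm for the non-stochastic multi-armed bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player repeatedly pulls one of $K\ge2$ arms, whose rewards in $[0,1]$ are set by an adversary, and sees only the reward it collects. Auer, Cesa-Bianchi, Freund and Schapire showed that its regret after $T$ trials can be held, with probability 1, to an order barely above $\sqrt{T\ln T}$. We determine the best possible almost sure rate, including its constant, for every fixed $K$. It is
$$\sqrt{\tfrac12(K-1)\,T\ln\ln T}\,.$$
An explicit player eventually stays below this curve, even against an adaptive adversary. Conversely, every player reaches the curve infinitely often on some fixed assignment of rewards. Both statements hold with probability 1, up to an additive $O(\sqrt{KT\ln K})$.

When the player competes with a fixed finite pool of strategies, the rate $\sqrt{(K-1)T\ln\ln T}$ is attainable whatever the size of the pool, and no smaller constant works for all finite pools. Thus the worst-case price of passing from arms to strategies is a factor of exactly $\sqrt2$. We also obtain the optimal worst-case rate of Hannan-consistency in unknown repeated games.

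**Keywords:** adversarial bandit problem, law of the iterated logarithm, Hannan-consistency

## 1 Introduction

In the adversarial bandit problem of Auer, Cesa-Bianchi, Freund and Schapire [1], a player chooses one of $K$ arms on each trial and collects that arm's reward, a number in $[0,1]$. Nothing is assumed about how the rewards are produced. The player's weak regret is the amount by which its total reward falls short of that of the best single arm.

A good player has to randomize, so its regret is a random process. A bound on the expected regret describes an average over many runs. A player that makes one run of unlimited length will meet unlucky stretches infinitely often, and we would like to know how bad these must be. Corollary 6.5 of [1] gives a first answer: with probability 1, the weak regret of the algorithm **Exp3.P.1** is $o(\sqrt{f(T)\,T\ln T})$ for any $f$ tending to infinity. The lower bound in [1] has order $\sqrt{KT}$ and uses rewards that depend on the horizon $T$.

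We close this gap and find the leading constant. For every fixed $K\ge2$, we give a player whose weak regret is, with probability 1 and for all large $T$, at most
$$\sqrt{\tfrac12(K-1)T\ln\ln T}+O\big(\sqrt{KT\ln K}\big)$$
(Theorem 3.1). We then exhibit one distribution over infinite sequences of rewards under which every player's regret infinitely often exceeds the same leading term minus $5\sqrt{KT\ln K}$ (Theorem 4.1). These results are asymptotic: the time from which the upper bound holds is random, and we do not estimate it.

We also consider the regret for the best of $N$ strategies, the setting of the algorithm **Exp4** in [1]. For fixed $K$ and $N$ we obtain the leading term $\sqrt{(K-1)T\ln\ln T}$, in which $N$ does not appear (Theorem 5.1). This is $\sqrt2$ times the rate for single arms. The extra factor is necessary in the limit of large pools, even if all the advice is known in advance (Theorem 5.2).

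The closest earlier work concerns the tail of the regret at a fixed horizon. Bubeck and Cesa-Bianchi [2] show that **Exp3.P** can be tuned to have regret at most $5.15\sqrt{KT\ln(K/\delta)}$ with probability $1-\delta$, and Neu [10] gives further bounds of this kind. Gerchinovitz and Lattimore [7] show that, for $\delta<1/4$ and large $T$, any player can be made to suffer regret $\frac1{27}\sqrt{(K-1)T\ln(1/(4\delta))}$ with probability $\delta/2$. Taking $\delta$ near $1/\ln T$, these results already point to the order $\sqrt{KT\ln\ln T}$. Their constants, however, are more than a hundredfold apart, and restarting a fixed-horizon player loses a further factor. Our contribution is the exact constants.

Almost sure regret for stochastic arms was studied by Cowan and Katehakis [4], and confidence bounds of iterated-logarithm type were used for stochastic arms by Jamieson et al. [9]. With full information, Harvey et al. [8] found the exact horizon-free constant for two experts. Their player receives the mean reward of its mixed action, so no iterated logarithm arises.

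Like **Exp3.P**, our player applies exponential weights to upper confidence bounds. In **Exp3.P** the width of a bound is linear in the accumulated variance of the estimate. We use the width given by the martingale law of the iterated logarithm [11], which is essentially a square root of that variance. The main step is a sharp deterministic inequality (Lemma 3.5): however the adversary steers the player, the total cost of square-root widths is largest under uniform play. We also borrow the idea of a declining exploration floor from Dani and Hayes [5], and we center the rewards before estimating them, as in [12]. The lower bounds use changes of measure, as in [1, 7]. To reach the exact constant for single arms, we also tilt the rewards that the player does not see.

## 2 Notation and terminology

There are $K\ge2$ arms, and we put $k=K-1$. On trial $t$ the adversary sets rewards $x(t)\in[0,1]^K$. The player draws an arm $i_t$ from a distribution $p(t)$ and observes only $x_{i_t}(t)$. An *assignment of rewards* is an infinite sequence $x(1),x(2),\ldots$ fixed before play. An *adaptive adversary* may choose $x(t)$ using the entire past, but not the draw $i_t$.

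A *pool* consists of $N\ge2$ strategies. Before trial $t$, strategy $n$ shows the player a probability vector $\xi^n(t)$ on the arms, which may depend on the past. The *regret for the pool* is
$$R(T)=\max_{n}\sum_{t=1}^T\big(\xi^n(t)\cdot x(t)-x_{i_t}(t)\big).$$
The *weak regret* is the case in which $N=K$ and strategy $i$ always recommends arm $i$. In the proofs we use the centered rewards $y_i(t)=2x_i(t)-1\in[-1,1]$, which doubles all regrets.

We write $\mathbf E_t$ for expectation given everything that precedes the draw $i_t$, including $x(t)$. We omit the argument $t$ when no confusion can result.

Two standard facts will be used. The first is Freedman's inequality [6]. If $M$ is a martingale starting at 0, with increments at most $c$ in absolute value and predictable quadratic variation $\langle M\rangle$, then for $a,v>0$
$$\mathbf P\{\exists t:\ M(t)\ge a,\ \langle M\rangle(t)\le v\}\le\exp\Big(-\frac{a^2}{2(v+ca)}\Big).\tag{1}$$
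Second, if $X_t\in[0,c]$ is determined by the end of trial $t$, then with probability 1
$$\sup_T\ \sum_{t\le T}\big(X_t-2\,\mathbf E_tX_t\big)<\infty .\tag{2}$$
Indeed, $e^z\le1+2z$ on $[0,1]$, so the exponential of $1/c$ times this sum is a nonnegative supermartingale.

## 3 Almost sure upper bounds on the weak regret

Our player, **LilExp**, is shown in Figure 1. We describe it for a general pool because it will be used again in Section 5. The number $V_n$ bounds the accumulated variance of the estimate for strategy $n$. The floor in step 2 keeps each single estimate small compared with $\sqrt{V_n}$.

---

**Algorithm LilExp**

**Parameter:** a rule for computing bonuses $b_n(t)\ge0$.

**Initialization:** $S_n(0)=0$ and $V_n(0)=V_0=(2K)^{5/2}$ for $n=1,\ldots,N$.

**For each** $t=1,2,\ldots$

1. Let $\eta_t=\min\{1/(2K),\sqrt{(\ln N)/(Kt)}\}$. Let $q(t)$ be the distribution with $q_n(t)\propto\exp(\eta_tS_n(t-1))$, and let $\bar p=\sum_nq_n\xi^n$.

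2. With $Z_t$ the normalizing constant, set
$$f_i=\max\Big\{\eta_t,\ \max_n\xi^n_i\,V_n(t-1)^{-2/5}\Big\},\qquad p_i(t)=\frac{\max\{\bar p_i,f_i\}}{Z_t}.$$

3. Set
$$v_n(t)=\min\Big\{\sum_i\frac{(\xi_i^n)^2}{p_i},\ \sum_i\xi^n_i\Big(\frac1{p_i}-1\Big)\Big\},\qquad V_n(t)=V_n(t-1)+v_n(t).$$

4. Draw $i_t$ from $p(t)$ and set
$$\hat y_n(t)=\xi^n_{i_t}\,y_{i_t}(t)/p_{i_t},\qquad S_n(t)=S_n(t-1)+\hat y_n(t)+b_n(t).$$

*Figure 1: The player LilExp.*

---

For $V\ge32$ define
$$B(V)=\sqrt V\,\big(\sqrt{2\ln\ln V}+1\big).$$
For the weak regret we have $v_i=1/p_i-1$, and we use the bonuses
$$b_i(t)=B(V_i(t))-B(V_i(t-1)).\tag{3}$$

**Theorem 3.1** *There is an absolute constant $C$ such that, for any $K\ge2$ and any adaptive adversary, with probability 1 the weak regret of* **LilExp** *with bonuses (3) satisfies*
$$R(T)\le\sqrt{\tfrac12(K-1)T\ln\ln T}+C\sqrt{KT\ln K}$$
*for all sufficiently large $T$.*

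The proof uses four lemmas, of which the first three hold for any pool. We begin with some consequences of the definitions. Since $f_i\le1/(2K)$, we have $1\le Z_t\le3/2$ and $\bar p_i\le Z_tp_i$. The floor bounds every ratio $\xi^n_i/p_i$, and therefore
$$\max\{v_n(t),|\hat y_n(t)|\}\le\tfrac32\min\big\{V_n(t-1)^{2/5},\ 1/\eta_t\big\}.\tag{4}$$
In particular $V_n(t)\le2V_n(t-1)$, and $V_n(T)\le T^2$ for all large $T$.

The derivative of $B$ with respect to $\sqrt V$ is positive and at most $\sqrt{2\ln\ln V}+2$. Hence, for large $T$ and $32\le V\le T^2$,
$$\max\Big\{\frac{B(V)}{\sqrt V},\ \frac{dB}{d\sqrt V}\Big\}\le\alpha_T,\qquad\text{where }\alpha_T=\sqrt{2\ln\ln T}+3.\tag{5}$$

The first lemma shows that the floor is cheap. When a strategy's floor is in force, its $V_n$ grows quickly, and this lowers the floor.

**Lemma 3.2** *For all large $T$, $\ \sum_{t\le T}(Z_t-1)\le3\sqrt{KT\ln N}$.*

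**Proof.** The number $Z_t-1$ is at most the sum of $f_i$ over the arms with $f_i>\bar p_i$. Those with $f_i=\eta_t$ contribute at most $K\eta_t$. Assign each of the others to a strategy $n$ with $f_i=\xi^n_iV_n(t-1)^{-2/5}$. For such an arm $p_i\le f_i\le1/2$, so its term in either of the sums defining $v_n$ is at least
$$\frac{(\xi_i^n)^2}{2f_i}=\tfrac12f_i\,V_n(t-1)^{4/5}.$$
It follows that
$$Z_t-1\le K\eta_t+2\sum_nv_n(t)V_n(t-1)^{-4/5}.$$
Since $V_n(t)\le2V_n(t-1)$, comparison with an integral gives
$$\sum_{t\le T}v_n(t)V_n(t-1)^{-4/5}\le10\,V_n(T)^{1/5}.$$
For large $T$ the total is therefore at most $2\sqrt{KT\ln N}+20NT^{2/5}$. □

Next we show that $B(V_n)$ covers the estimation error
$$M_n(T)=\sum_{t\le T}\big(\xi^n(t)\cdot y(t)-\hat y_n(t)\big).$$

**Lemma 3.3** *With probability 1, $\ \sup_T\big(M_n(T)-B(V_n(T))\big)<\infty$ for every $n$.*

**Proof.** The increment of $M_n$ is $\sum_i\xi^n_iy_i\,(1-\mathbf 1\{i_t=i\}/p_i)$, which has conditional mean 0. Its conditional variance is at most $\mathbf E_t\hat y_n^2\le\sum_i(\xi^n_i)^2/p_i$. By convexity of the square, it is also at most $\sum_i\xi^n_i(1/p_i-1)$. Thus $\langle M_n\rangle\le V_n$. By (4), the increment is at most $2V_n(t-1)^{2/5}$ in absolute value.

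For large integers $j$ let $w_j=\exp(j/\ln j)$. Then $w_{j+1}/w_j=1+O(1/\ln j)$ and $\ln\ln w_j=\ln j-\ln\ln j$. Since $V_n(t)$ is known before $i_t$ is drawn, we may stop $M_n$ just before $V_n$ exceeds $w_{j+1}$. By (1), the stopped martingale reaches $B(w_j)$ with probability at most
$$\exp\Big(-\frac{B(w_j)^2}{2w_{j+1}+4w_{j+1}^{2/5}B(w_j)}\Big)=\exp\big(-\ln j-\sqrt{2\ln j}+O(\ln\ln j)\big).$$
These probabilities are summable. So, with probability 1, for all large $j$ we have $M_n(T)<B(w_j)\le B(V_n(T))$ whenever $w_j\le V_n(T)\le w_{j+1}$.

Finally, each of the stopped martingales is bounded in $L^2$, and hence has bounded paths with probability 1. This covers the remaining values of $T$. □

Call a bonus rule *tame* if, from some deterministic trial on, $\eta_tb_n(t)\le1/4$ for all $n$ and $\sum_nq_n(t)b_n(t)^2\le9$.

**Lemma 3.4** *There is an absolute constant $C'$ such that, for any tame bonus rule, with probability 1, for all large $T$ and all $n$,*
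$$\sum_{t\le T}\big(\xi^n(t)\cdot y(t)-y_{i_t}(t)\big)\le B(V_n(T))-\sum_{t\le T}b_n(t)+\sum_{t\le T}q(t)\cdot b(t)+C'\sqrt{KT\ln N}.$$

**Proof.** Let
$$\Psi_t(\eta)=\frac1\eta\ln\Big(\frac1N\sum_ne^{\eta S_n(t)}\Big),$$
which is nondecreasing in $\eta$. Write $g_n=\hat y_n+b_n$. For large $t$, (4) and tameness give $\eta_tg_n\le7/4$. We have $e^z\le1+z+z^2$ for $z\le7/4$, and $\eta_t\le\eta_{t-1}$. Therefore
$$\Psi_t(\eta_t)-\Psi_{t-1}(\eta_{t-1})\le\frac1{\eta_t}\ln\sum_nq_ne^{\eta_tg_n}\le q\cdot\hat y+q\cdot b+2\eta_t\sum_nq_n\hat y_n^2+18\eta_t .\tag{6}$$

Now $q\cdot\hat y=y_{i_t}\bar p_{i_t}/p_{i_t}$ and $\sum_nq_n\hat y_n^2\le\bar p_{i_t}/p_{i_t}^2$. So the right side of (6) is at most $y_{i_t}+q\cdot b+X_t+18\eta_t$, where
$$X_t=\Big|\frac{\bar p_{i_t}}{p_{i_t}}-1\Big|+2\eta_t\frac{\bar p_{i_t}}{p_{i_t}^2}\in[0,6].$$
Both $p$ and $\bar p$ are at $\ell_1$-distance $Z_t-1$ from $Z_tp$. Hence $\mathbf E_tX_t\le2(Z_t-1)+3K\eta_t$.

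Sum (6) over $t$, the finitely many initial trials contributing $O(1)$. By (2), Lemma 3.2 and the inequality $S_n(T)\le\Psi_T(\eta_T)+(\ln N)/\eta_T$, with probability 1 we have for all large $T$
$$S_n(T)\le\sum_{t\le T}\big(y_{i_t}(t)+q(t)\cdot b(t)\big)+O\big(\sqrt{KT\ln N}\big),$$
with an absolute implied constant. Since
$$\sum_{t\le T}\xi^n(t)\cdot y(t)=S_n(T)+M_n(T)-\sum_{t\le T}b_n(t),$$
Lemma 3.3 completes the proof. □

It remains to bound the total of the averaged bonuses. The next inequality determines the constant in the theorem.

**Lemma 3.5** *Let $p(1),\ldots,p(T)$ be any probability vectors on $K$ arms with positive entries, and let $W_i(t)=\sum_{s\le t}(1/p_i(s)-1)$. Then*
$$\sum_{t=1}^T\sum_{i=1}^Kp_i(t)\Big(\sqrt{W_i(t)}-\sqrt{W_i(t-1)}\Big)\le\sqrt{(K-1)T},$$
*with equality when every $p(t)$ is uniform.*

**Proof.** Extend $p_i$ to real $s\in(0,T]$ by $p_i(s)=p_i(\lceil s\rceil)$, and put
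$$W_i(s)=\int_0^s\Big(\frac1{p_i}-1\Big),\qquad a_i(s)=\frac1s\int_0^sp_i .$$
Then $0<a_i<1$ and $\sum_ia_i=1$. Away from the integers, $sa_i'=p_i-a_i$. Jensen's inequality gives $W_i(s)\ge s\,(1/a_i(s)-1)$. So, with $h(a)=\sqrt{a/(1-a)}$, the left side of the lemma equals
$$\sum_i\int_0^T\frac{1-p_i}{2\sqrt{W_i}}\,ds\ \le\ \frac12\sum_i\int_0^T\frac{(1-p_i)\,h(a_i)}{\sqrt s}\,ds.\tag{7}$$

Define
$$H(a)=\int_0^ah,\qquad F(a)=\sqrt{a(1-a)}+\tfrac12H(a).$$
The function $h$ is increasing, and differentiation gives $F'=1/(2h)$. Thus $H$ is convex and $F$ is concave. From $sa_i'=p_i-a_i$ we obtain the identity
$$\frac{(1-p_i)\,h(a_i)}{\sqrt s}=\frac{F(a_i)}{\sqrt s}-\frac{d}{ds}\Big(\sqrt s\,H(a_i)\Big).$$
The right side of (7) is therefore
$$\int_0^T\frac{\sum_iF(a_i(s))}{2\sqrt s}\,ds-\frac{\sqrt T}2\sum_iH(a_i(T)).$$
Because $\sum_ia_i=1$, we have $\sum_iF(a_i)\le KF(1/K)$ and $\sum_iH(a_i)\ge KH(1/K)$. So this expression is at most
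$$K\sqrt T\Big(F(1/K)-\tfrac12H(1/K)\Big)=\sqrt{(K-1)T}.$$
For uniform vectors $W_i(t)=(K-1)t$, and the sum in the lemma telescopes to this value. □

**Proof of Theorem 3.1.** With $V=V_i(t-1)\ge32$, inequality (4) gives
$$b_i(t)\le\tfrac34\big(\sqrt{2\ln\ln(2V)}+2\big)V^{-1/10}\le3.$$
So the rule (3) is tame. In Lemma 3.4, the first two terms on the right add up to the constant $B(V_0)$.

Since $q_i=\bar p_i\le Z_tp_i$, we have $q\cdot b\le p\cdot b+3(Z_t-1)$. Also $V_i=V_0+W_i$, so the increments of $\sqrt{V_i}$ are at most those of $\sqrt{W_i}$. By (5) and Lemmas 3.2 and 3.5, for large $T$,
$$\sum_{t\le T}q(t)\cdot b(t)\le\alpha_T\sqrt{kT}+9\sqrt{KT\ln K}.$$
Thus $2R(T)\le\sqrt{2kT\ln\ln T}+O(\sqrt{KT\ln K})$, as required. □

## 4 Almost sure lower bounds on the weak regret

The leading term of Theorem 3.1 cannot be reduced, even when the rewards are fixed in advance and take only two values.

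**Theorem 4.1** *For any $K\ge2$ there is a distribution over assignments of rewards in $\{0,1\}$ such that, for any player, with probability 1 the weak regret satisfies*
$$R(T)\ge\sqrt{\tfrac12(K-1)T\ln\ln T}-5\sqrt{KT\ln K}$$
*for infinitely many $T$.*

The proof is in Appendix A. The distribution depends on neither the player nor a horizon. By Fubini's theorem, for each player there is a single assignment on which the conclusion holds with probability 1 over the player's own draws. Together with Theorem 3.1, this gives the following.

**Corollary 4.2** *For any $K\ge2$, the least $c$ for which some player guarantees, on every assignment of rewards, that its weak regret satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\sqrt{T\ln\ln T}}\le c\qquad\text{with probability 1}$$
*is $\sqrt{(K-1)/2}$. The least such $c$ against adaptive adversaries is the same.*

For comparison, if the player sees all $K$ rewards after each trial, the least constant is $1/\sqrt2$ for every $K$.

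For the upper bound, exponential weights keep the regret of the mixed actions to $O(\sqrt{T\ln K})$ [3, Section 2.3]. The proof of Lemma 3.3, with variance bound 1 per trial, controls the sampling error.

For the lower bound, let $y_1(t)=-y_2(t)$ be fair signs, independent across trials, and let any other arms copy arm 1. Then $2R(T)\ge-\sum_{t\le T}y_{i_t}(t)$. The right side is a simple random walk, to which the classical law of the iterated logarithm applies.

Bandit feedback therefore multiplies the optimal almost sure rate by exactly $\sqrt{K-1}$. With two arms it costs nothing in the leading term.

## 5 The almost sure regret against a pool of strategies

Lemma 3.5 relies on each competitor keeping to its own arm. In a pool, a strategy can follow the most popular arm for a long time, keep its $V_n$ small, and only then depart. We therefore use bonuses that are linear in the variance, as in **Exp3.P**:
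$$b_n(t)=\tfrac12\lambda_tv_n(t),\qquad\lambda_t=\sqrt{\frac{\ln\ln(t+15)}{k\,(t+15)}}\,.\tag{8}$$

**Theorem 5.1** *There is an absolute constant $C$ such that, for any $K,N\ge2$, any pool of $N$ strategies and any adaptive adversary, with probability 1 the regret of* **LilExp** *with bonuses (8) satisfies*
$$R(T)\le\sqrt{(K-1)T\ln\ln T}+C\sqrt{KT\ln N}$$
*for all sufficiently large $T$.*

**Proof.** We have
$$\sum_nq_nv_n\le\sum_i\frac{\bar p_i}{p_i}-1\le k+K(Z_t-1).\tag{9}$$
By (4), $\eta_tb_n\le\lambda_t\to0$. By (4) and (9), $\sum_nq_nb_n^2\le K\lambda_t^2/\eta_t\to0$. So the rule is tame.

Since $\lambda_t\to0$, Lemma 3.2 gives $\sum_{t\le T}\lambda_t(Z_t-1)=o(\sqrt T)$. Hence (9) yields
$$\sum_{t\le T}q(t)\cdot b(t)\le\sqrt{kT\ln\ln T}+o(\sqrt T).$$
The sequence $\lambda_t$ is decreasing. So, writing $V=V_n(T)$ and using (5), for large $T$ we have
$$\begin{aligned}B(V)-\sum_{t\le T}b_n(t)&\le\alpha_T\sqrt V-\tfrac12\lambda_T(V-V_0)\\&\le\frac{\alpha_T^2}{2\lambda_T}+\tfrac12\lambda_TV_0\\&\le\sqrt{kT\ln\ln T}+5\sqrt{kT}.\end{aligned}$$
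Substitute both bounds into Lemma 3.4 and divide by 2. □

The factor $\sqrt2$ between Theorems 3.1 and 5.1 resembles the usual loss from tuning a parameter without knowing the horizon. The next theorem shows that no player can avoid it.

**Theorem 5.2** *For any $K\ge2$ and $\gamma>0$ there are a finite pool and a distribution over assignments of rewards in $\{0,1\}$ such that, for any player, with probability 1*
$$\limsup_{T\to\infty}\frac{R(T)}{\sqrt{T\ln\ln T}}\ge\sqrt{K-1}-\gamma .$$
*Each strategy in the pool is a fixed sequence of arms, which the player may know in advance.*

This is also proved in Appendix A. A pool can be enlarged by repeating a strategy, so the best constant that is attainable for all pools of size $N$ tends to $\sqrt{K-1}$ as $N\to\infty$. We do not determine it for a given $N$.

The proof gives the same lower bound when the player competes with all sequences of arms that change at most once. These are the sequences of hardness at most 2 in the terminology of [1]. They do not form a finite pool, and we do not prove a matching upper bound for them.

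## 6 Application to repeated games

Consider the unknown game setup of [1, Section 9]. A player has $K\ge2$ pure strategies and payoffs in $[0,1]$, and sees only its own payoff after each round. Let $\bar R(T)$ be its largest average regret for a pure strategy after $T$ rounds. Hannan-consistency asks that the positive part of $\bar R(T)$ tend to 0 with probability 1. We can now give the best speed of convergence that can be guaranteed.

**Theorem 6.1** *In every such game, and whatever strategies the other players use,* **LilExp** *with bonuses (3) satisfies*
$$\limsup_{T\to\infty}\sqrt{\frac T{\ln\ln T}}\ \bar R(T)\le\sqrt{\frac{K-1}2}$$
*with probability 1. There is a $K\times2^K$ two-player game in which, for every strategy of the row player, some fixed sequence of columns makes the reverse inequality hold with probability 1.*

**Proof.** Let $x_i(t)$ be the payoff of pure strategy $i$ against the other players' moves in round $t$. This defines an adaptive adversary with $R(T)=T\bar R(T)$, so Theorem 3.1 gives the first claim. For the second, take the game whose columns are all the vectors in $\{0,1\}^K$, and apply Theorem 4.1 and Fubini's theorem. □

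## A Proofs of Theorems 4.1 and 5.2

In both constructions time is divided into rapidly growing epochs. In each epoch one arm is made slightly better during some interval. Occasionally the rewards that the player samples give no sign of the improvement, and the player then incurs a large regret. We first reduce the analysis of such constructions to a deterministic condition.

A *design* consists of an integer $\Lambda\ge1$, real numbers $\nu_1,\ldots,\nu_K$, and a finite set $\mathcal A$ of *alternatives*. Each alternative specifies:

- an arm $i$ and a nonempty interval $I\subseteq(0,\Lambda]$, open on the left and closed on the right, with integer endpoints and right endpoint $\tau$;
- two real numbers $\mu$ and $\mu'$;
- a *pattern* $\pi:(0,\Lambda]\to\{1,\ldots,K\}$ that equals $i$ on $I$.

Let $u$ be a positive integer and let $i_1,\ldots,i_{\Lambda u}$ be a sequence of pulls. For a given alternative put
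$$m=\frac1u\,\big|\{t:\ t/u\in I,\ i_t=i\}\big|,$$
and define
$$\begin{aligned}\mathrm{cost}&=\mu^2m+(\mu'-\mu)^2(|I|-m),\\ \mathrm{value}&=\mu'(|I|-m)+\frac1u\sum_{t\le\tau u}\big(\nu_{\pi(t/u)}-\nu_{i_t}\big).\end{aligned}$$
Given $c>0$, call the alternative *good* for the sequence of pulls if $\mathrm{cost}\le1$ and $\mathrm{value}\ge c\sqrt\tau$. The design *forces* $c$ if, for every $u$, every sequence of pulls has a good alternative.

A design determines a random assignment of rewards. Put $\omega=\sqrt{\ln(4|\mathcal A|)}$. The epochs are indexed by $r=r_0,r_0+1,\ldots$, where $r_0$ is a large constant depending on the design. In epoch $r$ let
$$u=r!,\qquad L=\big(\sqrt{\ln r}-2\omega\big)^2,\qquad\theta=\sqrt{2L/u}.$$
The epoch has $\Lambda u$ trials, which we number from 1. An alternative is drawn uniformly from $\mathcal A$, independently for each epoch. Given the alternatives, the centered rewards are independent signs. The mean of $y_j(t)$ is $\theta\nu_j$, except that the mean of $y_i(t)$ is $\theta(\nu_i+\mu)$ when $t/u\in I$.

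The *pool of the design* has one strategy for each pattern $\pi$. It recommends arm $\pi(t/u)$ on trial $t$ of every epoch.

**Lemma A.1** *Suppose a design forces $c$. Then for any player, with probability 1, the regret for the pool of the design satisfies*
$$2R(T)\ge c\sqrt{2T\ln\ln T}-(3c+4)\,\omega\sqrt T$$
*for infinitely many $T$.*

**Proof.** Implied constants in this proof depend only on the design. Fix a large $r$, and condition on the earlier epochs and on all of the player's internal randomness. The player is then deterministic during epoch $r$.

For $a\in\mathcal A$, let $P_a$ be the law of the epoch's rewards when $a$ is drawn. Define a second law $Q_a$ trial by trial. Given the past, which determines $i_t$, the rewards of trial $t$ are independent signs with means $\theta\nu_j$. The one exception is that $y_i(t)$ has mean $\theta(\nu_i+\mu')$ when $t/u\in I$ and $i_t\ne i$.

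Under every $Q_a$, the observed reward has conditional mean $\theta\nu_{i_t}$. So the sequence of pulls has the same law under all the $Q_a$. Since some alternative is always good, we can fix an $a$ with
$$Q_a\{a\text{ is good}\}\ge1/|\mathcal A|.\tag{10}$$

Consider the centered regret for the pattern of $a$,
$$Y=\sum_{t\le\tau u}\big(y_{\pi(t/u)}(t)-y_{i_t}(t)\big).$$
Under $Q_a$, the conditional means of its terms add up to $\theta u\cdot\mathrm{value}$, and each term lies in $[-2,2]$. By the Hoeffding–Azuma inequality,
$$Q_a\big\{Y<\theta u\cdot\mathrm{value}-3\omega\sqrt{\tau u}\big\}\le e^{-9\omega^2/8}\le\frac1{4|\mathcal A|}.\tag{11}$$

We next bound the likelihood ratio. Suppose a sign $y$ has conditional mean $z$ under $Q_a$ and $z'$ under $P_a$, both $O(\theta)$. It contributes $\ln\frac{1+zy}{1+z'y}=O(\theta)$ to $\ln(dQ_a/dP_a)$. Under $Q_a$, this contribution has conditional mean $\frac12(z-z')^2+O(\theta^3)$ and conditional variance $(z-z')^2+O(\theta^3)$.

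Only the rewards of arm $i$ with $t/u\in I$ contribute. For the $mu$ observed ones, $z-z'=-\theta\mu$. For the others, $z-z'=\theta(\mu'-\mu)$. Since $u\theta^3\to0$,
$$\ln\frac{dQ_a}{dP_a}=L\cdot\mathrm{cost}+o(1)+M,$$
where $M$ is the final value of a $Q_a$-martingale with increments $O(\theta)$ and predictable quadratic variation $2L\cdot\mathrm{cost}+o(1)$. When $a$ is good, this variation is at most $3L$. So (1) gives, for large $r$,
$$Q_a\big\{a\text{ is good and }M\ge3\omega\sqrt L\big\}\le e^{-\omega^2}=\frac1{4|\mathcal A|}.\tag{12}$$

By (10)–(12), with $Q_a$-probability at least $1/(2|\mathcal A|)$ we have both
$$\ln\frac{dQ_a}{dP_a}\le L+3\omega\sqrt L+o(1)\le\ln r$$
and
$$Y\ge c\sqrt{2\tau uL}-3\omega\sqrt{\tau u}\ge c\sqrt{2\tau u\ln r}-(3c+3)\,\omega\sqrt{\tau u}.\tag{13}$$
Hence (13) has $P_a$-probability at least $1/(2|\mathcal A|r)$. The alternative $a$ is drawn with probability $1/|\mathcal A|$. Thus, whatever happened earlier, the conditional probability that (13) holds for some alternative in epoch $r$ is at least $1/(2|\mathcal A|^2r)$. These bounds have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, with probability 1 the event occurs in infinitely many epochs.

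It remains to account for the trials before epoch $r$, of which there are $O(u/r)$. Fix any sequence of arms, and consider the centered regret for that sequence over these trials. Given the alternatives, the conditional means of its terms add up to
$$O\Big(\sum_{s<r}\sqrt{s!\,\ln s}\Big)=o(\sqrt u).$$
By the Hoeffding–Azuma inequality, the remaining martingale exceeds $r^{-1/4}\sqrt u$ in absolute value with probability $e^{-\Omega(\sqrt r)}$, which is summable. So, with probability 1, the earlier epochs contribute $o(\sqrt u)$ to the regret for each strategy in the pool.

Let $T$ be the total time elapsed after trial $\tau u$ of an epoch in which (13) holds. Then $T=\tau u\,(1+O(1/r))$ and $\ln\ln T=\ln r+O(\ln\ln r)$. Consequently
$$\sqrt{\tau u\ln r}=\sqrt{T\ln\ln T}+o(\sqrt T),$$
and the lemma follows from (13). □

**Proof of Theorem 4.1.** Take $\Lambda=1$ and $\nu_1=\cdots=\nu_K=0$. There is one alternative for each arm $i$, with $I=(0,1]$, the constant pattern $i$, and
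$$\mu=\sqrt k,\qquad\mu'=K/\sqrt k.$$
The regret for the pool of this design is the weak regret.

In any sequence of pulls, some arm has $m\le1/K$. Since $\mu'-\mu=1/\sqrt k$ and $k\ge1$, that arm's alternative satisfies
$$\mathrm{cost}=km+\frac{1-m}k\le\frac kK+\frac1K=1,\qquad\mathrm{value}=\frac{K(1-m)}{\sqrt k}\ge\sqrt k.$$
So the design forces $\sqrt k$. Apply Lemma A.1, and use $3\sqrt k+4\le5\sqrt K$ and $\ln(4K)\le3\ln K$. □

**Proof of Theorem 5.2.** Let $D=\sqrt{k/8}$, so that $Dk=8D^3$ and $4D=\sqrt{2k}$. Fix a small $\varepsilon>0$. Choose $j_0\ge2$ and then $J\ge j_0$ so that
$$\frac{\varepsilon^{-1/2}+\sqrt{2j}}{j}\le\varepsilon\quad\text{for all }j\ge j_0,\qquad\qquad\varepsilon\sum_{j=j_0}^J\frac1j\ge6 .$$

Take $\Lambda=J^2$, $\nu_1=0$ and $\nu_2=\cdots=\nu_K=-D$. Let $I_j=((j-1)^2,j^2]$. There is an alternative for each arm $i\ge2$, each $j\le J$, and each multiple $\mu$ of $\varepsilon$ in $[0,\varepsilon^{-1/2}]$. It has $I=I_j$ and $\mu'=\mu$, and its pattern equals $i$ on $I_j$ and 1 elsewhere. Note that $\sqrt\tau=j$. The pool has $kJ$ strategies. We claim that this design forces
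$$c=4D-(Dk+3)\varepsilon.$$

Fix a sequence of pulls. For each $j$, select an arm $i\ge2$ that is pulled least often during $I_j$, and let $m_ju$ be its number of pulls there. Put $a_j=(m_1+\cdots+m_j)/j$. Arms other than arm 1 are pulled at least $kja_ju$ times in the first $j^2u$ trials. So the alternative with the selected arm, the interval $I_j$ and the parameter $\mu$ has
$$\mathrm{cost}=\mu^2m_j,\qquad\mathrm{value}\ge Dk\,ja_j+(\mu-D)(2j-1)-\mu m_j.\tag{14}$$

Suppose first that $m_j\le a_j+\varepsilon$ for some $j$ with $j_0\le j\le J$. Put $w=a_j+\varepsilon$, and let $\mu$ be the largest multiple of $\varepsilon$ not exceeding $w^{-1/2}$. Then $\mu\le\varepsilon^{-1/2}$ and the cost is at most 1. Moreover $\mu m_j\le\sqrt{m_j}\le\sqrt{2j}$. By (14) and the choice of $j_0$,
$$\frac{\mathrm{value}}j\ge Dkw+\frac2{\sqrt w}-2D-(Dk+3)\varepsilon.$$
The inequality of arithmetic and geometric means gives
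$$Dkw+\frac2{\sqrt w}\ge3(Dk)^{1/3}=6D,$$
so this alternative is good.

Otherwise, for every $j$ with $j_0\le j\le J$ we have
$$(j-1)(a_j-a_{j-1})=m_j-a_j>\varepsilon.$$
By the choice of $J$, it follows that $a_J\ge6$. Take $j=J$ and $\mu=0$. The cost is 0, and (14) gives $\mathrm{value}/J\ge6Dk-2D\ge4D$. This alternative is good, which proves the claim.

Lemma A.1 now shows that, with probability 1,
$$\limsup_{T\to\infty}\frac{R(T)}{\sqrt{T\ln\ln T}}\ge\frac c{\sqrt2}=\sqrt{K-1}-\frac{(Dk+3)\varepsilon}{\sqrt2}.$$
Taking $\varepsilon$ small enough proves the theorem. □

Finally, we justify the remark about hardness at the end of Section 5. In the last construction, the part of a pattern used in (13) follows arm 1 and then changes arm at most once. Extend it by arm 1 through all earlier epochs. As shown in the proof of Lemma A.1, those epochs contribute only $o(\sqrt T)$ to the regret for arm 1. The same lower bound therefore holds for sequences of hardness at most 2.
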